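# Stable Coresets via the Triangle Inequality: A Short Proof of Loss Landscape Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset can stand in for the training set only if the two induce similar loss landscapes. The main theorem of Chang and Khanna (2025) certifies this from gradients alone. If the two gradients agree to mean squared error $\epsilon$ under a Gaussian perturbation of the weights, then the Hessians and the Newton steps agree to $\mathcal O(\epsilon^{1/2})$.

We prove this theorem in half a page, under the original assumptions. Taking $L^2$ norms of two pointwise inequalities gives a single estimate that contains the gradient, operator-norm and trace bounds. The Newton step bound then follows from an exact identity. All constants are explicit, and the main estimate is attained by quadratic losses. The argument also repairs the original proof, whose closed-form intermediate bounds admit one-dimensional counterexamples.

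## 1 Introduction

Gradient-based coreset methods reduce the cost of training by choosing a small weighted subset whose gradient imitates the full gradient (Mirzasoleiman et al., 2020). Agreement at one parameter value says nothing about curvature, so the imitation may fail after a few updates. One remedy is to use Hessian estimates during selection (Pooladzandi et al., 2022; Shin et al., 2023). Chang and Khanna (2025) instead match gradients on average over a Gaussian posterior. Their main result, Theorem 3.2 of that paper, states that this already aligns Hessians and Newton steps.

Their proof, the only one we know of, runs to more than twenty displays. It expands a square twice, estimates a cross term each time, and solves two quadratic inequalities. It also uses a Gaussian change of variables, a separate argument for the trace, and a perturbation series for the inverse Hessian. Some of its intermediate inequalities are false (Section 4 and Appendix B).

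The cross terms disappear if one works with the root mean square of the gradient error, because this is a norm. The norm of the affine Taylor approximation can be computed exactly, and it measures the gradient and Hessian differences together. The triangle inequality compares it with $\sqrt\epsilon$, at the price of the Taylor remainder. Comparing the perturbations $\delta$ and $-\delta$ shows that this price is itself $\mathcal O(\sqrt\epsilon)$.

Our contributions are as follows.

- **One inequality for three bounds.** The gradient, operator-norm and trace bounds all come from one estimate. The only facts about the Gaussian that we use are its symmetry and its second and fourth moments.
- **Newton steps without a series.** An exact identity replaces the perturbation expansion. No unspecified higher-order term remains, and the Hessian difference need not be small.
- **Correct constants.** Examples show that the rates are optimal and that the constant must depend on the curvature lower bound in the assumptions.

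The complete proof is in Appendix A.2. Earlier work, including the origin of each ingredient, is discussed in Appendix A.1.

## 2 Background

Let $S$ be a finite training set with twice continuously differentiable losses $l_i:\mathbb R^d\to\mathbb R$. A coreset is a subset $S'\subset S$ with weights $\gamma_j\ge0$. The full loss, the induced loss and the gradient error are

$$
l_S=\sum_{i\in S}l_i,\qquad l_{S'}=\sum_{j\in S'}\gamma_jl_j,\qquad f=\nabla l_{S'}-\nabla l_S .
$$

At a fixed parameter $w$, write

$$
H_S=\nabla^2l_S(w),\qquad H_{S'}=\nabla^2l_{S'}(w),\qquad \mathcal E=H_{S'}-H_S=\nabla f(w).
$$

We use the Euclidean norm for vectors and the operator norm for matrices. Since $\mathcal E$ is symmetric, $\|\mathcal E\|^2\le\operatorname{tr}(\mathcal E^2)$.

## 3 Posterior-Stable Coresets: One Inequality for Landscape Alignment

We begin with the notion of stability introduced by Chang and Khanna.

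**Definition 3.1 ($(\sigma,\epsilon,w)$-stability).** For a variance $\sigma>0$, the coreset $S'$ is $(\sigma,\epsilon,w)$-stable if

$$
\mathbb E_{\delta\sim N(0,\sigma I)}\|f(w+\delta)\|^2\le\epsilon .
$$

The hypotheses of their theorem appear inside its proof (Appendix A.2 of their paper). We use the following ones. Appendix B gives the exact correspondence.

- **(A1)** $\|\nabla f(u)-\nabla f(v)\|\le2c_1\|u-v\|$ for all $u,v$.
- **(A2)** $\nabla f(u)\succeq2c_2I$ for all $u$, where $c_2>0$.
- **(N)** For the Newton step only: $H_S\succeq\lambda I$ with $\lambda>0$, and $\|\nabla l_S(w)\|\le c$.

**Theorem 3.2 (Chang and Khanna's theorem, with explicit constants).** *Let $S'$ be $(\sigma,\epsilon,w)$-stable, assume (A1) and (A2), and set*

$$
K=1+\frac{c_1}{2c_2}\sqrt{\sigma(d+2)} .
$$

*(1) We have*

$$
\|f(w)\|^2+\sigma\operatorname{tr}(\mathcal E^2)\le K^2\epsilon .
$$

*In particular,*

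$$
\|f(w)\|\le K\sqrt\epsilon,\qquad \|\mathcal E\|\le K\sqrt{\frac\epsilon\sigma},\qquad \operatorname{tr}(\mathcal E^2)\le K^2\,\frac\epsilon\sigma .
$$

*(2) If (N) also holds, then $H_{S'}$ is invertible and*

$$
\big\|H_{S'}^{-1}\nabla l_{S'}(w)-H_S^{-1}\nabla l_S(w)\big\|\le\frac K\lambda\Big(1+\frac{c}{\lambda\sqrt\sigma}\Big)\sqrt\epsilon .
$$

**Discussion:** Theorem 3.2 gives all three conclusions of the original theorem: $\|\mathcal E\|=\mathcal O(\epsilon^{1/2})$, $\operatorname{tr}(\mathcal E^2)=\mathcal O(\epsilon/\sigma)$, and a Newton step difference of $\mathcal O(\epsilon^{1/2})$. It also gives the $\mathcal O(\epsilon^{1/2})$ gradient bound that Chang and Khanna add in their appendix. It holds for every $\sigma>0$, whereas their trace argument divides by $1-2c_1\sigma d$ and needs this to be positive. The constant $K$ tends to $1$ as $\sigma\to0$, and it is unchanged when $f$ is multiplied by a positive number.

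Assumption (A2) is strong, so it is useful to know what survives without it. Under (A1) alone, the proof gives part (1) with $K\sqrt\epsilon$ replaced by $\sqrt\epsilon+c_1\sigma\sqrt{d(d+2)}$. Appendix B gives the corresponding version of part (2), which also allows an indefinite $H_S$.

## 4 Examples: How Sharp Are the Bounds?

Every $C^1$ gradient field $f=\nabla\varphi$ is the gradient error of a coreset. Take $S=\{1,2\}$, $S'=\{1\}$, $\gamma_1=2$ and

$$
l_1(x)=\tfrac12\big(\|x\|^2+\varphi(x)\big),\qquad l_2(x)=\tfrac12\big(\|x\|^2-\varphi(x)\big).
$$

Then $l_S(x)=\|x\|^2$ and $l_{S'}-l_S=\varphi$. In all examples $d=1$ and $w=0$, so (N) holds with $\lambda=2$.

**The rates are attained.** Let $f(x)=t+tx$ with $t>0$. Then $c_1=0$ and $K=1$, and we may take $\epsilon=t^2(1+\sigma)$. The main estimate in part (1) is an equality. The Hessian difference is $t$ and the Newton step difference is $t/(2+t)$. Both have order $\sqrt\epsilon$ as $t\to0$.

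**The constant must depend on $c_2$.** For $t>0$, let

$$
f(x)=t^2x+t^2\tanh(x/t).
$$

With $y=\tanh(x/t)$, we have $f'=t^2+t(1-y^2)\ge t^2$ and $|f''|=2|y|(1-y^2)\le1$. So (A1) and (A2) hold with $c_1=1/2$ and $c_2=t^2/2$. Since $|f(x)|\le t^2|x|+t^2$, the coreset is stable with $\epsilon=4t^4$ for every $\sigma\le1$. However, $\mathcal E=t+t^2$, and therefore

$$
\frac{\|\mathcal E\|}{\sqrt\epsilon}>\frac1{2t}\longrightarrow\infty\qquad(t\to0).
$$

No constant independent of $c_2$ can work. In particular, (A2) cannot be dropped, weakened to $c_2=0$, or replaced by non-singularity of $\nabla f$.

**The original closed forms must be replaced.** Chang and Khanna derive their rates from the bounds

$$
\|\mathcal E\|\le c_1\sigma d+\frac1\sigma\sqrt{c_1^2\sigma^4d^2+\sigma(\epsilon-c_2^2\sigma^2d)},\qquad
\operatorname{tr}(\mathcal E^2)\le\frac{\epsilon-c_2^2\sigma^2d}{\sigma(1-2c_1\sigma d)},
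$$

$$
\|f(w)\|\le\tfrac12\Big(c_1\sigma^2d+\sqrt{c_1^2\sigma^4d^2+4\epsilon}\Big).
$$

Their Newton step bound is assembled from the first and third of these. All three can fail under their stated assumptions.

In the previous example take $t=1/50$ and $\sigma=1/100$, so that $\sqrt{\epsilon/\sigma}=0.008$. The first right-hand side is at most $2c_1\sigma+\sqrt{\epsilon/\sigma}=0.018$, but $\|\mathcal E\|>0.02$. The second is at most $0.008^2/0.99$, but $\operatorname{tr}(\mathcal E^2)>0.02^2$.

For the third, take $f(x)=a+2x+\cos x$, $\sigma=1$ and $c_1=c_2=1/2$. We may take $\epsilon=(a+e^{-1/2})^2+V$, where $V=\operatorname{Var}f(\delta)$ does not depend on $a$. As $a\to\infty$, the right-hand side is $a+e^{-1/2}+\tfrac14+o(1)$. This is eventually smaller than $f(0)=a+1$.

These counterexamples remain valid if $\sigma$ is read as a standard deviation.

## 5 Limitations and Future Directions

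We inherit (A2), which says that $l_{S'}-l_S$ is strongly convex. As inequality (4) below shows, it forces $\epsilon\ge4c_2^2\sigma d$. Theorem 3.2 is an inequality for every admissible $\epsilon$, but a limit $\epsilon\to0$ at fixed $\sigma$ requires $c_2\to0$. Along such a limit, $K$ stays bounded exactly when $c_1/c_2$ does. It would be useful to find a substitute for (A2) that practical selection algorithms can guarantee.

This paper concerns the alignment theorem only. The SGD convergence analysis of Chang and Khanna is a separate result, which we do not address.

## A Appendix

### A.1 Related work

**Coresets and curvature.** Pooladzandi et al. (2022) match gradients preconditioned by the Hessian. Shin et al. (2023) bound the local variation of the loss gap by the gradient difference and the top eigenvalue of the Hessian difference, up to higher-order terms. Balles et al. (2022) match gradients over a distribution of parameters, which they take to be the initialization distribution. The definition, assumptions and rates in Section 3 are due to Chang and Khanna (2025). Their proof also linearizes $f$ and computes $\mathbb E\|\mathcal E\delta\|^2=\sigma\operatorname{tr}(\mathcal E^2)$.

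**Noise and derivative matching.** The principle that squared error under noise penalizes derivatives appears in Bishop (1995). Srinivas and Fleuret (2018, Proposition 1) use it to argue that matching two networks under Gaussian input noise matches their values and Jacobians. Applied to the two gradient fields, this is the closest precursor of our inequality (3). Theirs is a small-noise expansion, whereas (3) is an explicit bound at every variance. Kiselev and Grabovoy (2026) make related moment computations for the difference of two losses under a quadratic model.

**Standard tools.** The Taylor estimate (1) is standard (Nesterov and Polyak, 2006, Lemma 1), and (2) is the usual strong monotonicity of a strongly convex function's gradient. Bounding Taylor remainders by Gaussian moments is routine in derivative-free optimization (Nesterov and Spokoiny, 2017; Berahas et al., 2019). Identity (5) is the residual formula for a perturbed linear system (Higham, 2002, Chapter 7). Our contribution is their combination, including the use of (4) to absorb the remainder. Each of these estimates is derived below.

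### A.2 Proof of Theorem 3.2

**Part (1).** For every $\delta\in\mathbb R^d$, assumptions (A1) and (A2) give, respectively,

$$
\|f(w+\delta)-f(w)-\mathcal E\delta\|=\Big\|\int_0^1\big(\nabla f(w+t\delta)-\nabla f(w)\big)\delta\,dt\Big\|\le c_1\|\delta\|^2, \tag{1}
$$

$$
\langle f(w+\delta)-f(w-\delta),\,\delta\rangle=\int_{-1}^1\delta^\top\nabla f(w+t\delta)\,\delta\,dt\ge4c_2\|\delta\|^2. \tag{2}
$$

By the triangle and Cauchy–Schwarz inequalities,

$$
\|f(w)+\mathcal E\delta\|\le\|f(w+\delta)\|+c_1\|\delta\|^2,\qquad
4c_2\|\delta\|\le\|f(w+\delta)\|+\|f(w-\delta)\| .
$$

Now let $\delta\sim N(0,\sigma I)$ and take the $L^2$ norm $X\mapsto(\mathbb EX^2)^{1/2}$ of both inequalities. By stability and symmetry, each of $\|f(w\pm\delta)\|$ has $L^2$ norm at most $\sqrt\epsilon$. The coordinates of $\delta$ are independent and centered, with $\mathbb E\delta_i^2=\sigma$ and $\mathbb E\delta_i^4=3\sigma^2$, so

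$$
\mathbb E\|f(w)+\mathcal E\delta\|^2=\|f(w)\|^2+\sigma\operatorname{tr}(\mathcal E^2),\qquad
\mathbb E\|\delta\|^2=\sigma d,\qquad
\mathbb E\|\delta\|^4=\sigma^2d(d+2).
$$

The triangle inequality in $L^2$ therefore yields

$$
\sqrt{\|f(w)\|^2+\sigma\operatorname{tr}(\mathcal E^2)}\le\sqrt\epsilon+c_1\sqrt{\sigma(d+2)}\,\sqrt{\sigma d}, \tag{3}
$$

$$
\sqrt{\sigma d}\le\frac{\sqrt\epsilon}{2c_2}. \tag{4}
$$

By (4), the right-hand side of (3) is at most $K\sqrt\epsilon$. Together with $\|\mathcal E\|^2\le\operatorname{tr}(\mathcal E^2)$, this proves part (1).

**Part (2).** By (A2) and (N), $H_{S'}=H_S+\mathcal E\succeq\lambda I$. Let $p=H_S^{-1}\nabla l_S(w)$, so that $\|p\|\le c/\lambda$. Since $H_{S'}p=\nabla l_S(w)+\mathcal Ep$,

$$
H_{S'}^{-1}\nabla l_{S'}(w)-p=H_{S'}^{-1}\big(f(w)-\mathcal Ep\big). \tag{5}
$$

By part (1), the right-hand side has norm at most $\frac1\lambda\big(K\sqrt\epsilon+\frac c\lambda K\sqrt{\epsilon/\sigma}\big)$. $\qquad\blacksquare$

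## B The assumptions compared with the original ones

This appendix is not needed for the proof above.

**Correspondence.** (A1) and (A2) are Assumptions 1 and 2 in Appendix A.2 of Chang and Khanna (2025), with the same constants. They do not state the sign of $c_2$. We take it to be positive, since Section 4 shows that the rates fail otherwise. Their Assumption 3, that $\nabla f$ is symmetric and non-singular, is then automatic.

For the Newton step they assume that gradients are bounded by $c$ everywhere. We need this only for $\nabla l_S$ at $w$. They also use $\|H_S^{-1}\|\le1/\lambda_{\min}$, which presupposes that the least eigenvalue $\lambda_{\min}$ is positive. These two conditions give (N), with $\lambda=\lambda_{\min}$.

**The remainder inequality.** Write $r(\delta)=f(w+\delta)-f(w)-\mathcal E\delta$. The original proof infers from its assumptions that

$$
c_2\|\delta\|\le\|r(\delta)\|\le c_1\|\delta\| .
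$$

The lower bound is impossible for $c_2>0$, since differentiability means $r(\delta)=o(\|\delta\|)$. The upper bound does not follow from (A1), which gives the quadratic estimate (1). We use neither. If the linear upper bound is adopted as a hypothesis in place of (A1), our proof still applies. The last term of (3) becomes $c_1\sqrt{\sigma d}$, and Theorem 3.2 holds with $K=1+c_1/(2c_2)$.

**Indefinite Hessians.** Suppose that in (N) we require only that all singular values of $H_S$ are at least $\lambda$. Suppose also that $\|\mathcal E\|\le\lambda/2$, a smallness condition of the kind that the original perturbation series needs. Then $\|H_{S'}v\|\ge\lambda\|v\|/2$ for every $v$, so (5) gives part (2) with an extra factor of $2$.

This step does not use (A2), and neither does (3). Under (A1) alone, with $\rho=\sqrt\epsilon+c_1\sigma\sqrt{d(d+2)}$, we therefore have

$$
\big\|H_{S'}^{-1}\nabla l_{S'}(w)-H_S^{-1}\nabla l_S(w)\big\|\le\frac{2\rho}\lambda\Big(1+\frac c{\lambda\sqrt\sigma}\Big)
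\qquad\text{whenever }\rho\le\frac{\lambda\sqrt\sigma}2 .
$$
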